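\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\mmid}{\mathbin{\|}}
\newcommand{\deq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\hP}{\hat{\boldsymbol{P}}{}}
\newcommand{\bmu}{\boldsymbol{\mu}}
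\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Ew}{\mathcal{E}^{\mathrm{w}}}
\newcommand{\Es}{\mathcal{E}^{\mathrm{s}}}
\newcommand{\bEw}{\bar{\mathcal{E}}^{\mathrm{w}}}
\newcommand{\bEs}{\bar{\mathcal{E}}^{\mathrm{s}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Err}{\mathtt{Err}}

\title{Damping Both Coordinates:\\ A Short Proof of the KL Local Error Framework\\ for Underdamped Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The master theorem of Altschuler, Chewi, and Zhang's \emph{Shifted Composition IV} bounds the KL divergence between the underdamped Langevin diffusion and a numerical scheme in terms of the scheme's one-step weak and strong errors. It underlies their log-concave sampler with $\kappa^{5/6}$ dependence on the condition number. Its proof is long, mainly because a coupling of two degenerate diffusions can only be steered through the momentum.

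We give a short proof. We choose a momentum drift that, after a change of variable, damps position and momentum at the same scalar rate. One quadratic potential then pays for the Girsanov cost, the discretization errors, and the last step, and the theorem follows from a telescoping sum. The argument covers all convexity and friction regimes together, and it weakens the step size condition at low friction from $h\lesssim\gamma/\beta$ to $h\le\beta^{-1/2}$. We also derive the accompanying Harnack inequalities and the $\kappa^{5/6}$ and $d^{1/3}$ sampling rates.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A standard way to sample from a density $\pi\propto\exp(-V)$ on $\R^d$ is to simulate the underdamped Langevin diffusion
\begin{align}\label{eq:ULD}\tag{$\mathsf{ULD}$}
\D X_t=P_t\,\D t\,,\qquad \D P_t=(-\nabla V(X_t)-\gamma P_t)\,\D t+\sqrt{2\gamma}\,\D B_t\,,
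\end{align}
with friction $\gamma>0$ and Brownian motion $B$. Its semigroup $(\bP_t)_{t\ge0}$ preserves $\bpi\deq\pi\otimes\mathcal N(0,I)$. The cost of the resulting algorithm is the ratio of the time $T$ needed to mix to the step size $h$ that the discretization can afford.

\paragraph*{Motivation for KL local error bounds.}
Suppose that $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$, and let $\kappa\deq\beta/\alpha$. With friction $\gamma\asymp\sqrt\alpha$, the diffusion relaxes in time $\alpha^{-1/2}$~\cite{CLW}, which leaves room for algorithms with $o(\kappa)$ steps. At such low friction, however, synchronously coupled trajectories can separate exponentially fast, so the classical Wasserstein error analysis is of little use. Girsanov's theorem needs no contraction, but it does not apply directly to accurate schemes such as the randomized midpoint method~\cite{SL}.

\paragraph*{Analysis by shifted composition.}
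Altschuler, Chewi, and Zhang~\cite{ACZ} overcame both obstacles. Let $\bP\deq\bP_h$, let $\hP$ be a numerical scheme, and let $\hP'$ be a possibly different scheme used for the last step. Their master theorem~\cite[Theorem 4.1]{ACZ} has the form
\begin{align}\label{eq:intro}
\KL(\bmu\hP^{N-1}\hP'\mmid\bnu\bP^N)\lesssim C(Nh)\,\cW_2^2(\bmu,\bnu)+\Err+\bar b^2\,.
\end{align}
Here $C$ is the constant in a Harnack inequality for the diffusion, $\bar b$ is the error of the last step, and $\Err$ is an explicit function of the one-step weak and strong errors of $\hP$. The coefficients in $\Err$ grow at most linearly in $N$, even without contraction.

\subsection{Contribution}

We give a much shorter proof of~\eqref{eq:intro}. It rests on one differential inequality (Lemma~\ref{lem:dissipation}) and one expansion of a square (Lemma~\ref{lem:step}). Its only outside inputs are Girsanov's theorem and textbook properties of divergences.

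\paragraph*{Harnack inequalities.}
In \S\ref{sec:harnack} we recover~\cite[Theorem 3.2]{ACZ} for every R\'enyi order, friction, and time horizon. No integral needs to be evaluated, because the Harnack constant is the initial value of our potential.

\paragraph*{KL local error framework.}
In \S\ref{sec:local} we prove~\eqref{eq:intro} with a single formula for $\Err$, which contains the strongly convex, weakly convex, and semi-convex bounds of~\cite{ACZ}. We assume $h\le\gamma^{-1}\wedge\beta^{-1/2}$ in place of their more restrictive $h\lesssim\gamma^{-1}\wedge\gamma/\beta$. The difference matters for acceleration; see Remark~\ref{rem:step}.

\paragraph*{Applications to sampling.}
In \S\ref{sec:sampling} we deduce the two headline rates of~\cite{ACZ}.

\begin{theorem}[Informal version of Theorems~\ref{thm:ballistic} and~\ref{thm:third}]
Let $V$ be strongly convex and smooth with condition number $\kappa$. At low friction, the randomized midpoint method reaches KL error $\eps^2$ with $\widetilde O(\kappa^{5/6}d^{5/3}/\eps^{2/3})$ gradient queries, given a start with $\log\chi^2(\bmu\mmid\bpi)=\widetilde O(d)$. At high friction and for small $\eps$, it does so with $\widetilde O(\kappa d^{1/3}/\eps^{2/3})$ queries, given a start at polynomially bounded Wasserstein distance from $\bpi$.
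\end{theorem}

For the first rate we quote the continuous-time mixing estimate, as~\cite{ACZ} does. All discretization estimates are proved here.

\subsection{Techniques}

\paragraph*{Starting point.}
We keep the strategy that~\cite{ACZ} takes from~\cite{ATW,AC1,AC3}. An auxiliary copy of the diffusion receives an extra drift $u$ that steers it toward a target process, and Girsanov's theorem charges $\frac1{4\gamma}\int\norm{u_t}^2\,\D t$ for this. In the elliptic case, $u$ is a scalar $\eta_t$ times the gap between the two processes. This adds $\eta_t$ to the contraction rate in every norm, which is why that case is easy. We also keep the schedule $\eta_t$ of~\cite{ACZ}, up to a constant factor.

\paragraph*{Damping both coordinates.}
For~\ref{eq:ULD} the drift can act only on the momentum. The position gap $D$ then solves $\ddot D+\gamma\dot D+HD=-u$, where $H$ is an averaged Hessian. We choose $u$ so that this equation becomes
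\begin{align}\label{eq:conjugate}
(\partial_t+\eta)^2D+\gamma\,(\partial_t+\eta)\,D+HD=0\,.
\end{align}
This is the uncontrolled equation with $\partial_t$ replaced by $\partial_t+\eta$. So the pair $(D,\dot D+\eta D)$ evolves like an uncontrolled position and momentum gap, with \emph{both} components damped at rate $\eta$, just as in the elliptic case.

\paragraph*{A single potential.}
We track $G_t=\eta_t\norm{W_t}^2$, where $W_t$ is a linear function of the gap, and show that $\norm{u_t}^2\lesssim-\dot G_t$. The Girsanov cost is therefore bounded by the total decrease of $G$. We never need to solve for the distance between the two processes.

\paragraph*{Discretization as jumps.}
We regard the algorithm as an exact diffusion that jumps by its local error at each grid point, and we steer toward it in continuous time with the same drift. The only additional task is to bound the expected jump of $G$.

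These choices remove the longest parts of the original proof. There is no discrete shift operator, so the perturbation analysis of the ``diffuse then shift'' dynamics~\cite[\S4.3, \S B.1--B.2]{ACZ} is not needed. There is no distance recursion to unroll, so the case-by-case integral estimates~\cite[\S4.5, \S A.3, \S B.3]{ACZ} reduce to the two sums in~\eqref{eq:sums}.

\subsection{Related work}

\paragraph*{KL analysis of discretizations.}
The closest work is~\cite{ACZ}, and we know of no other proof of its master theorem. The elliptic predecessor is~\cite{AC3}, and the separation of weak and strong errors goes back to Milstein~\cite{MT}. The framework is refined to dimension-free bounds in~\cite{ZDLG}. An alternative based on anticipating Girsanov transformations~\cite{Zhang} handles midpoint schemes but does not exploit a small weak error.

\paragraph*{Couplings and Harnack inequalities.}
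Guillin and Wang~\cite{GW} proved Harnack inequalities for~\ref{eq:ULD} by prescribing the gap as a function of time and paying for the difference of forces. Their bounds do not decay as $T\to\infty$. Related couplings are studied in total variation in~\cite{BCS}. Habring and Nagler~\cite{HN} obtain decay for potentials that are strongly convex outside a ball, using the drift and eigenvalue estimate of~\cite{ACZ}. An auxiliary process is also used to get around a position drift in~\cite{NFH}.

Several ingredients of our proof have precedents. Equation~\eqref{eq:conjugate} says that $D$ is a scalar cutoff times a solution of the uncontrolled linear equation. This device is familiar from Bismut-type formulas~\cite{Tha}, and a similar rescaling of the state is used in prescribed-time control~\cite{SWHK}. The coordinates $(p,p+\gamma x)$ and their contraction at high friction are from~\cite{DR}. Time-weighted quadratic functionals are standard in hypoelliptic regularization~\cite{Herau}. Our contribution is the drift and the potential that combine these ideas into a proof of~\eqref{eq:intro}.

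\paragraph*{Later sampling results.}
The field has advanced since~\cite{ACZ}. See~\cite{Lu} for ballistic decay in entropy, \cite{CCRZ} for accelerated high-accuracy samplers, and~\cite{CCLZ} for sharper Wasserstein rates for midpoint methods. We claim no new sampling rate.

\section{Preliminaries}

The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides logarithms. We write $a_\pm\deq\max\{\pm a,0\}$ and $1/0\deq\infty$.

For $q>1$, the R\'enyi divergence is $\Ren_q(\mu\mmid\nu)\deq\frac1{q-1}\log\int(\D\mu/\D\nu)^q\,\D\nu$, with value $\infty$ unless $\mu\ll\nu$. We set $\Ren_1\deq\KL$ and note that $\Ren_2=\log(1+\chi^2)$. These divergences obey the data processing inequality and are jointly weakly lower semicontinuous~\cite{vEH}. The KL divergence is also convex, obeys the chain rule, and satisfies the Donsker--Varadhan inequality $\E_\mu f\le\KL(\mu\mmid\nu)+\log\E_\nu e^f$. Taking $f=\log(\D\nu/\D\pi)$ gives
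\begin{align}\label{eq:triangle}
\KL(\mu\mmid\pi)\le2\,\KL(\mu\mmid\nu)+\Ren_2(\nu\mmid\pi)\,.
\end{align}
The next two lemmas are known, and we include their proofs for completeness.

\begin{lemma}[Girsanov bound]\label{lem:girsanov}
Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$. Let an adapted process $\phi$, with $\phi_0\sim\bnu$, solve~\ref{eq:ULD} with an additional progressively measurable drift $u$ in the momentum. Then
\[
\KL(\law(\phi_t)\mmid\bnu\bP_t)\le\frac1{4\gamma}\,\E\int_0^t\norm{u_r}^2\,\D r\,.
\]
If $\int_0^t\norm{u_r}^2\,\D r\le U$ almost surely for a constant $U$, then $\Ren_q(\law(\phi_t)\mmid\bnu\bP_t)\le qU/(4\gamma)$ for all $q\ge1$.
\end{lemma}

\begin{proof}
First assume the almost sure bound. Let $Y\deq(2\gamma)^{-1/2}\int_0^t\ip{u_r,\D B_r}$, whose quadratic variation satisfies $[Y]\le U/(2\gamma)$. By Girsanov's theorem, $\phi_t\sim\bnu\bP_t$ under $\D\mathbb Q\deq e^{-Y-[Y]/2}\,\D\mathbb P$. We have $\KL(\mathbb P\mmid\mathbb Q)=\frac12\,\E[Y]$, the expected quadratic variation divided by two. Also,
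\[
\E\Bigl(\frac{\D\mathbb P}{\D\mathbb Q}\Bigr)^{q-1}=\E\bigl(e^{(q-1)Y-(q-1)^2[Y]/2}\,e^{q(q-1)[Y]/2}\bigr)\le e^{q(q-1)U/(4\gamma)}\,.
\]
Both claims follow by data processing. For the general KL bound, switch off the drift when $\int\norm u^2$ reaches $U$, let $U\to\infty$, and use lower semicontinuity.
\end{proof}

\begin{lemma}[Shifted chain rule~\cite{AC1}]\label{lem:chain}
For jointly distributed $Z,Z'$, Markov kernels $\boldsymbol K,\boldsymbol K'$, and a probability measure $\nu$,
\[
\KL(\law(Z)\boldsymbol K\mmid\nu\boldsymbol K')\le\KL(\law(Z')\mmid\nu)+\E\,\KL(\delta_Z\boldsymbol K\mmid\delta_{Z'}\boldsymbol K')\,.
\]
\end{lemma}

\begin{proof}
Given $(Z,Z')$, draw $Y\sim\delta_Z\boldsymbol K$. The left side is at most $\KL(\law(Z',Y)\mmid\nu\otimes\boldsymbol K')$. Apply the chain rule, and then apply convexity to $\law(Y\mid Z')=\E[\delta_Z\boldsymbol K\mid Z']$.
\end{proof}

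\section{Harnack inequalities via damping}\label{sec:harnack}

\subsection{Main result}

\begin{assumption}[Hessian bounds]\label{as:hessian}
We have $V\in C^2(\R^d)$ and $\alpha I\preceq\nabla^2V\preceq\beta I$, where $\beta>0$ and $|\alpha|\le\beta$.
\end{assumption}

As in~\cite{ACZ}, let
\[
\omega\deq\begin{cases}\alpha/(3\gamma)&\text{if }\gamma\ge\sqrt{32\beta}\quad\text{(high friction)}\,,\\ -\sqrt\beta/3&\text{if }\gamma<\sqrt{32\beta}\quad\text{(low friction)}\,.\end{cases}
\]
In both cases $|\omega|\le\sqrt\beta/3$ and $\omega\le\gamma/96$. Formulas involving $\omega$ are extended to $\omega=0$ by continuity. For a horizon $T>0$, put
\[
\rho\deq\frac{\omega}{e^{\omega T}-1}\,,\qquad C(T)\deq\frac{\rho^3}\gamma+\gamma\rho\,,\qquad\gamma_0\deq\gamma+16\rho\,.
\]

\begin{theorem}[Harnack inequalities]\label{thm:harnack}
Under Assumption~\ref{as:hessian}, for all $q\ge1$ and $x,p,\bar x,\bar p\in\R^d$,
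\[
\Ren_q(\delta_{x,p}\bP_T\mmid\delta_{\bar x,\bar p}\bP_T)\lesssim q\,C(T)\,\bigl\{\norm{x-\bar x}^2+\gamma_0^{-2}\,\norm{p-\bar p}^2\bigr\}\,.
\]
\end{theorem}

\begin{remark}[Comparison of constants]
The constant in~\cite{ACZ} has $e^{\omega T/48}$ in place of $e^{\omega T}$. Ours is no larger, since $1/\rho=\int_0^Te^{\omega r}\,\D r$ increases with $T$. This formula also shows that $\gamma_0\asymp\gamma+1/T$ when $|\omega|T\le1$.
\end{remark}

\subsection{Construction of the auxiliary process}\label{ssec:aux}

For $0\le t<T$, define
\[
\eta_t\deq\frac{16\,\omega}{e^{\omega(T-t)}-1}\,,\qquad\gamma_t\deq\gamma+\eta_t\,,\qquad\lambda_t\deq\omega_++\frac{\eta_t}3\,.
\]
The function $\eta$ increases from $\eta_0=16\rho>0$ to $\infty$, and
\begin{align}\label{eq:eta}
0<\frac{\dot\eta_t}{\eta_t}=\omega+\frac{\eta_t}{16}\le\gamma_t\,,\qquad\text{so in particular}\qquad\eta_t\ge16\,\omega_-\,.
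\end{align}
Hence $\eta_t\ge\sqrt\beta$ at low friction, and $\gamma_t\ge\sqrt\beta$ at any friction.

Let $\psi=(X,P)$ be a \emph{target process}: it is adapted and right-continuous, and it solves~\ref{eq:ULD} except for jumps at finitely many deterministic times. (There are no jumps until \S\ref{sec:local}.) The auxiliary process $\psi^\aux=(X^\aux,P^\aux)$ is the continuous solution of~\ref{eq:ULD}, driven by the same Brownian motion, with the additional momentum drift
\begin{align}\label{eq:drift}
u_t\deq2\eta_t\,(P_t-P_t^\aux)+(\eta_t^2+\gamma\eta_t+\dot\eta_t)\,(X_t-X_t^\aux)\,.
\end{align}
It is well defined because the coefficients are uniformly Lipschitz on compact subintervals of $[0,T)$.

Let $D\deq X-X^\aux$. Then $\nabla V(X)-\nabla V(X^\aux)=HD$, where $H\deq\int_0^1\nabla^2V(X^\aux+rD)\,\D r$ is symmetric and $\alpha I\preceq H\preceq\beta I$. Between jumps the noise cancels, so $\dot D=P-P^\aux$ and $\ddot D+\gamma\dot D+HD=-u$. By~\eqref{eq:drift}, this is exactly~\eqref{eq:conjugate}.

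We measure the gap by $W\deq(Q,R,S)\in\R^{3d}$, where
\[
Q\deq P-P^\aux+\eta D\,,\qquad R\deq Q+\gamma D\,,\qquad S\deq\eta D\,.
\]
Since $Q=(\partial_t+\eta)D$ between jumps, equation~\eqref{eq:conjugate} gives
\begin{align}\label{eq:system}
(\partial_t+\eta)\,Q=-\gamma Q-HD\,,\qquad(\partial_t+\eta)\,R=-HD\,,\qquad(\partial_t+\eta)\,S=\eta Q+\frac{\dot\eta}\eta\,S\,.
\end{align}
Write $W_t=A_t(\psi_t-\psi_t^\aux)$, where $A_t$ is a deterministic linear map. The identities $\gamma_tD=R-Q+S$ and $P-P^\aux=Q-S$ show that
\begin{align}\label{eq:norm}
\norm{A_t(x,p)}^2\asymp\gamma_t^2\,\norm x^2+\norm p^2\,.
\end{align}
Our potential is
\[
G_t\deq\eta_t\,\norm{W_t}^2\,.
\]
Because $\eta_0\gamma_0^2\asymp\gamma\,C(T)$, its initial value satisfies
\begin{align}\label{eq:initial}
G_0/\gamma\asymp C(T)\,\bigl\{\norm{X_0-X_0^\aux}^2+\gamma_0^{-2}\,\norm{P_0-P_0^\aux}^2\bigr\}\,.
\end{align}

\subsection{Dissipation of the potential}

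\begin{lemma}[Dissipation]\label{lem:dissipation}
Under Assumption~\ref{as:hessian}, the following hold pathwise between jumps:
\[
\textup{(a)}\ \ \dot G_t\le-\lambda_tG_t\,,\qquad\textup{(b)}\ \ \norm{u_t}^2\le-36\,\dot G_t\,,\qquad\textup{(c)}\ \ \norm{\dot W_t}\lesssim\gamma_t\,\norm{W_t}\,.
\]
\end{lemma}

\begin{proof}
(a) Let $\Gamma\deq\gamma\,\norm Q^2+\ip{Q+R,HD}$. By~\eqref{eq:system} and~\eqref{eq:eta},
\begin{align}\label{eq:energy}
\tfrac12\,\partial_t\norm W^2=-\eta\,\norm W^2+\eta\,\ip{Q,S}+\tfrac\eta{16}\,\norm S^2+\bigl(\omega\,\norm S^2-\Gamma\bigr)\,.
\end{align}
We claim that the last bracket is at most $(\frac\eta{24}-3\omega)\,\norm W^2$. We will use $\norm S\,\norm{R\pm Q}\le\norm W^2$.

At low friction, $\omega<0$ and
\[
-\Gamma\le\frac\beta\eta\,\norm{Q+R}\,\norm S\le\sqrt\beta\,\norm W^2=-3\omega\,\norm W^2\,.
\]
At high friction, substitute $D=(R-Q)/\gamma$ and use $\gamma-\beta/\gamma\ge\alpha/\gamma=3\omega$ to get
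\[
\Gamma=\gamma\,\norm Q^2+\frac{\ip{R,HR}-\ip{Q,HQ}}\gamma\ge3\omega\,\bigl(\norm W^2-\norm S^2\bigr)\,.
\]
The bracket is then at most $4\omega\,\norm S^2-3\omega\,\norm W^2$, and $4\omega\,\norm S^2\le\frac\gamma{24}\,\norm S^2=\frac\eta{24}\,\ip{S,R-Q}\le\frac\eta{24}\,\norm W^2$. This proves the claim.

Insert the claim and $\ip{Q,S}\le\frac12\norm W^2$ into~\eqref{eq:energy}. Together with~\eqref{eq:eta}, this gives
\[
\dot G\le\Bigl[\omega+\frac\eta{16}+2\,\Bigl(-\frac\eta2+\frac\eta{16}+\frac\eta{24}-3\omega\Bigr)\Bigr]\,G=-\Bigl(5\omega+\frac{35}{48}\,\eta\Bigr)\,G\le-\lambda G\,,
\]
where the last step uses $5\omega_-\le\frac{15}{48}\,\eta$.

(b) We can rewrite~\eqref{eq:drift} as $u=\eta\,(Q+R-S)+\dot\eta D$. By~\eqref{eq:eta}, $\norm{\dot\eta D}\le\eta\,\norm{\gamma_tD}=\eta\,\norm{R-Q+S}$. Hence $\norm u\le2\sqrt3\,\eta\,\norm W$, and $\norm u^2\le12\,\eta G\le36\,\lambda G\le-36\,\dot G$.

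(c) In~\eqref{eq:system}, the coefficients $\eta$, $\gamma$, and $\dot\eta/\eta$ are at most $\gamma_t$, and $\norm{HD}\le\gamma_t^2\,\norm D\lesssim\gamma_t\,\norm W$.
\end{proof}

\subsection{R\'enyi bounds via Girsanov's theorem}

\begin{proof}[Proof of Theorem~\ref{thm:harnack}]
Start $\psi$ at $(x,p)$, with no jumps, and start $\psi^\aux$ at $(\bar x,\bar p)$. Lemma~\ref{lem:dissipation}(b) gives $\int_0^T\norm{u_t}^2\,\D t\le36\,G_0$. By Lemma~\ref{lem:girsanov},
\[
\Ren_q(\law(\psi_t^\aux)\mmid\delta_{\bar x,\bar p}\bP_t)\le9q\,G_0/\gamma\qquad\text{for all }t<T\,.
\]
As $t\nearrow T$ we have $\norm{W_t}^2\le G_0/\eta_t\to0$, so $\psi_t^\aux\to\psi_T$ almost surely by~\eqref{eq:norm}. Lower semicontinuity and~\eqref{eq:initial} finish the proof.
\end{proof}

\section{KL local error framework via jumps}\label{sec:local}

\subsection{Main result}

Let $T\deq Nh$ with $N\ge1$, and let $\bP\deq\bP_h$. Write $\cW_2$ for the $2$-Wasserstein distance in the norm $(\norm x^2+\gamma_0^{-2}\norm p^2)^{1/2}$, and set
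\[
\tau\deq T\wedge\frac1{\omega_+}\,,\qquad\ell\deq\log\frac{T\wedge|\omega|^{-1}}h+\omega_-T\,.
\]

\begin{theorem}[KL local error framework]\label{thm:main}
Let Assumption~\ref{as:hessian} hold and let $h\le\gamma^{-1}\wedge\beta^{-1/2}$. Let $\hP,\hP'$ be Markov kernels. Suppose that $(X_h,P_h)\sim\delta_{x,p}\bP$ and $(\hat X_h,\hat P_h)\sim\delta_{x,p}\hP$ are coupled, measurably in $(x,p)$, and that the following hold for all $x,p,\bar x,\bar p\in\R^d$.
\begin{enumerate}
\item \textup{(Weak error)} $h^{-1}\,\norm{\E\hat X_h-\E X_h}\vee\norm{\E\hat P_h-\E P_h}\le\Ew(x,p)$.
\item \textup{(Strong error)} $h^{-1}\,\norm{\hat X_h-X_h}_{L^2}\vee\norm{\hat P_h-P_h}_{L^2}\le\Es(x,p)$.
\item \textup{(Cross-regularity)} $\KL(\delta_{x,p}\hP'\mmid\delta_{\bar x,\bar p}\bP)\lesssim\frac{\norm{x-\bar x}^2}{\gamma h^3}+\frac{\norm{p-\bar p}^2}{\gamma h}+b(x,p)^2$.
\end{enumerate}
Let $\bmu,\bnu$ be probability measures on $\R^{2d}$. For $f\in\{\Ew,\Es,b\}$, write $f_n\deq\norm f_{L^2(\bmu\hP^n)}$ and $\bar f\deq\max_{n<N}f_n$. Then
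\[
\KL(\bmu\hP^{N-1}\hP'\mmid\bnu\bP^N)\lesssim C(T)\,\cW_2^2(\bmu,\bnu)+\Err+\bar b^2\,,
\]
where
\[
\Err\deq\frac\tau{\gamma h^2}\,(\bEw)^2+\Bigl(\frac\ell{\gamma h}+\gamma\tau\Bigr)\,(\bEs)^2\,.
\]
In particular, we obtain the three bounds of~\cite[Theorem 4.1]{ACZ}.
\begin{enumerate}
\item[(i)] \textbf{Strongly convex, high friction.} If $\alpha>0$, $\gamma=\sqrt{32\beta}$, and $h\lesssim1/(\beta^{1/2}\kappa)$, then
\[
\Err\lesssim\frac1{\alpha h^2}\,(\bEw)^2+\frac1{\beta^{1/2}h}\log\Bigl(\frac1{\omega h}\Bigr)\,(\bEs)^2\,.
\]
\item[(ii)] \textbf{Weakly convex, high friction.} If $\alpha=0$ and $\gamma=\sqrt{32\beta}$, then
\[
\Err\lesssim\frac T{\beta^{1/2}h^2}\,(\bEw)^2+\Bigl[\frac1{\beta^{1/2}h}\log\frac Th+\beta^{1/2}T\Bigr]\,(\bEs)^2\,.
\]
\item[(iii)] \textbf{Semi-convex.} If $\alpha=-\beta$ and $\gamma\le\sqrt{32\beta}$, then
\[
\Err\lesssim\frac T{\gamma h^2}\,(\bEw)^2+\frac1{\gamma h}\,\Bigl[\log\frac{\beta^{-1/2}\wedge T}h+\beta^{1/2}T\Bigr]\,(\bEs)^2\,.
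\]
\end{enumerate}
\end{theorem}

\begin{remark}[Step size]\label{rem:step}
Theorem 4.1 of~\cite{ACZ} is stated for $h\lesssim\gamma^{-1}\wedge\gamma/\beta$ with a small constant. This implies our condition, since $\beta^{-1/2}$ is the geometric mean of $\gamma^{-1}$ and $\gamma/\beta$. We use the wider range in Theorem~\ref{thm:ballistic}. There $\gamma\asymp\sqrt\alpha$ and $T\gtrsim1/\sqrt\alpha$, so the condition $h\lesssim\gamma/\beta$ would force $N\gtrsim\kappa$.
\end{remark}

\subsection{The algorithm as a target process}\label{ssec:target}

We may assume that the right-hand side in Theorem~\ref{thm:main} is finite. Draw $(\psi_0,\psi_0^\aux)$ from an optimal coupling of $\bmu$ and $\bnu$, independently of $B$. For $n=0,\dots,N-2$, let $\psi$ follow~\ref{eq:ULD} on $[nh,(n+1)h)$. Then take the coupling in Theorem~\ref{thm:main} with starting point $\psi_{nh}$, and use fresh randomness to draw $\psi_{(n+1)h}$ from the conditional law of $(\hat X_h,\hat P_h)$ given $(X_h,P_h)=\psi_{(n+1)h-}$.

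With this construction, $\psi_{nh}\sim\bmu\hP^n$ and the jumps of $\psi$ are the local errors. Moreover, $B$ is a Brownian motion for the filtration $(\mathcal F_t)$ generated by $\psi_0^\aux$, $\psi$, and $B$.

Define $\psi^\aux$, $u$, $W$, and $G$ on $[0,T-h]$ exactly as in \S\ref{ssec:aux}. We add the energy spent so far to the potential:
\[
\Phi_t\deq\E G_t+\frac1{72}\,\E\int_0^t\norm{u_r}^2\,\D r\,.
\]
By~\eqref{eq:initial} and Lemma~\ref{lem:girsanov},
\begin{align}\label{eq:Phi}
\Phi_0/\gamma\asymp C(T)\,\cW_2^2(\bmu,\bnu)\,,\qquad\KL(\law(\psi_t^\aux)\mmid\bnu\bP_t)\le18\,\Phi_t/\gamma\,.
\end{align}
Since $|\omega|h\le1/3$ and $\gamma h\le1$, we have
\begin{align}\label{eq:grid}
\eta_{T-h}\asymp\gamma_{T-h}\asymp1/h\,,\qquad\text{and hence}\qquad\lambda_t\le\gamma_t\lesssim1/h\quad\text{for }t\le T-h\,.
\end{align}
By~\eqref{eq:norm}, it follows that at time $T-h$,
\[
\frac G\gamma\asymp\frac{\norm{X-X^\aux}^2}{\gamma h^3}+\frac{\norm{P-P^\aux}^2}{\gamma h}\,.
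\]
This is the expression in the cross-regularity assumption. Lemma~\ref{lem:chain} with $(Z,Z')=(\psi_{T-h},\psi_{T-h}^\aux)$, together with~\eqref{eq:Phi}, therefore gives
\begin{align}\label{eq:last}
\KL(\bmu\hP^{N-1}\hP'\mmid\bnu\bP^N)\lesssim\Phi_{T-h}/\gamma+b_{N-1}^2\,.
\end{align}

\subsection{One-step bound for the potential}

\begin{lemma}[One step]\label{lem:step}
There is a universal $c>0$ such that, for $t=nh$ with $0\le n\le N-2$,
\[
\Phi_{t+h}-\Phi_t\le-c\,h\lambda_t\,\E G_t+O\Bigl(\frac{\eta_t}{h\lambda_t}\,\bigl\{(\Ew_n)^2+\gamma^2h^2\,(\Es_n)^2\bigr\}+\eta_t\,(\Es_n)^2\Bigr)\,.
\]
\end{lemma}

\begin{proof}
Let $t'\deq t+h$. By~\eqref{eq:eta} and~\eqref{eq:grid}, $\dot\eta/\eta\lesssim1/h$ on $[t,t']$. Thus $\eta_{t'}\asymp\eta_t$ and $\gamma_{t'}\asymp\gamma_t$.

\emph{Before the jump.} Apply parts (b) and (a) of Lemma~\ref{lem:dissipation}, and recall that $\lambda$ is increasing and $h\lambda_t\lesssim1$. For a universal $c>0$,
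\begin{align}\label{eq:flow}
\Phi_{t'-}-\Phi_t\le-\tfrac12\,\E[G_t-G_{t'-}]\le-\tfrac12\,(1-e^{-h\lambda_t})\,\E G_t\le-2c\,h\lambda_t\,\E G_t\,.
\end{align}
Also, $\norm W^2=G/\eta$ is non-increasing on $[t,t')$, so part (c) gives $\norm{W_{t'-}-W_t}\lesssim h\gamma_t\,\norm{W_t}$.

\emph{At the jump.} Since $\psi^\aux$ is continuous, $W$ jumps by $J\deq A_{t'}(\psi_{t'}-\psi_{t'-})$. The map $A_{t'}$ is deterministic and linear, and $\norm{A_{t'}(x,p)}\lesssim h^{-1}\norm x+\norm p$ by~\eqref{eq:norm} and~\eqref{eq:grid}. Hence $\norm{\E[J\mid\mathcal F_t]}_{L^2}\lesssim\Ew_n$ and $\norm J_{L^2}\lesssim\Es_n$. Expanding the square,
\begin{align*}
\Phi_{t'}-\Phi_{t'-}&=\eta_{t'}\,\E\bigl[2\,\ip{W_t,\E[J\mid\mathcal F_t]}+2\,\ip{W_{t'-}-W_t,J}+\norm J^2\bigr]\\
&\lesssim\eta_t\,\norm{W_t}_{L^2}\,(\Ew_n+h\gamma_t\Es_n)+\eta_t\,(\Es_n)^2\,.
\end{align*}
Since $\eta_t\norm{W_t}_{L^2}^2=\E G_t$, Young's inequality yields
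\[
\Phi_{t'}-\Phi_{t'-}\le c\,h\lambda_t\,\E G_t+O\Bigl(\frac{\eta_t}{h\lambda_t}\,\bigl\{(\Ew_n)^2+(\gamma^2+\eta_t^2)\,h^2\,(\Es_n)^2\bigr\}+\eta_t\,(\Es_n)^2\Bigr)\,.
\]
The term containing $\eta_t^2$ is absorbed by the last term, because $h\eta_t^2/\lambda_t\le3h\eta_t\lesssim1$. Adding~\eqref{eq:flow} proves the lemma.
\end{proof}

\subsection{Computing the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that
\begin{align}\label{eq:sums}
\sum_{n=0}^{N-2}h\,\frac{\eta_{nh}}{\lambda_{nh}}\lesssim\tau\,,\qquad\sum_{n=0}^{N-2}h\,\eta_{nh}\lesssim\ell\,.
\end{align}
The first bound follows from $\eta_t/\lambda_t\le16\,e^{-\omega_+(T-t)}$. Indeed, this ratio equals $3$ if $\omega\le0$, while $\lambda_t\ge\omega+\eta_t/16=\eta_t\,e^{\omega(T-t)}/16$ if $\omega>0$. The second sum is at most
\[
\int_0^{T-h}\eta_t\,\D t=16\log\frac{\int_0^Te^{-\omega r}\,\D r}{\int_0^he^{-\omega r}\,\D r}\le16\log\frac{e^{\omega_-T}\,(T\wedge|\omega|^{-1})}{e^{-1/3}\,h}=16\,\bigl(\ell+\tfrac13\bigr)\,.
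\]
This suffices, since $\ell\ge\log2$ when $N\ge2$ and the sum is empty when $N=1$.

Now sum Lemma~\ref{lem:step} over $n$ and drop the negative terms. By~\eqref{eq:sums}, $\Phi_{T-h}\le\Phi_0+O(\gamma\,\Err)$. The main bound follows from~\eqref{eq:Phi} and~\eqref{eq:last}.

The three cases are substitutions. In (i), use $\tau\le3\gamma/\alpha$, $\gamma\tau\le96\kappa\lesssim1/(\beta^{1/2}h)$, and $1\vee\ell\le\log\frac1{\omega h}$. In (ii), $\tau=T$ and $\ell=\log(T/h)$. In (iii), use $\tau=T$, $\gamma T\lesssim\beta^{1/2}T/(\gamma h)$, and the general bound
\begin{align}\label{eq:ell}
\ell\le\log\frac Th+\beta^{1/2}T\le\log\frac{\beta^{-1/2}\wedge T}h+2\beta^{1/2}T\,.
\end{align}
This completes the proof.
\end{proof}

\section{Application to sampling}\label{sec:sampling}

From now on $e^{-V}$ is integrable. The proofs for this section are in \S\ref{app:sampling}.

\subsection{Randomized midpoint discretization}

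Let $a_t\deq(1-e^{-\gamma t})/\gamma$. The solution of~\ref{eq:ULD} started at $(x,p)$ satisfies, with force $F_r=\nabla V(X_r)$,
\begin{align}\label{eq:duhamel}
\begin{aligned}
X_t&=x+a_t\,p-\int_0^ta_{t-r}\,F_r\,\D r+\sqrt{2\gamma}\int_0^ta_{t-r}\,\D B_r\,,\\
P_t&=\dot a_t\,p-\int_0^t\dot a_{t-r}\,F_r\,\D r+\sqrt{2\gamma}\int_0^t\dot a_{t-r}\,\D B_r\,.
\end{aligned}
\end{align}
Taking the constant force $\nabla V(x)$ instead defines a process $(X_t^+,P_t^+)$. Its law at time $h$ defines the \emph{underdamped Langevin Monte Carlo} kernel, which we use as $\hP'$.

Next, independently of $B$, draw times $\mathsf r_1,\mathsf r_2\in[0,h]$ with densities proportional to $a_{h-r}$ and $\dot a_{h-r}$, respectively. Define $\hat X_h$ by the first line of~\eqref{eq:duhamel} with the constant force $\nabla V(X_{\mathsf r_1}^+)$. Define $\hat P_h$ by the second line with the constant force $\nabla V(X_{\mathsf r_2}^+)$. We use the resulting kernel as $\hP$. It is the double midpoint variant~\cite[\S5.2]{ACZ} of the method of~\cite{SL}, and it makes three gradient queries per step.

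\begin{lemma}[Local errors]\label{lem:errors}
Let Assumption~\ref{as:hessian} hold, let $h\le\gamma^{-1}\wedge\beta^{-1/2}$, and put $M(x,p)\deq\sqrt d+\norm p+\beta^{-1/2}\,\norm{\nabla V(x)}$. Then $\hP$ and $\hP'$ satisfy the hypotheses of Theorem~\ref{thm:main} with
\[
\Ew=\beta^2h^4M\,,\qquad\Es=3\beta h^2M\,,\qquad b^2=\beta^2h^3M^2/\gamma\,.
\]
\end{lemma}

The potential also controls the second moment of $M$ along the algorithm. This gives one bound that serves both friction regimes.

\begin{prop}[Discretization bound]\label{prop:midpoint}
In the setting of Lemma~\ref{lem:errors}, let $\gamma\lesssim\sqrt\beta$. Suppose that $\beta^{3/2}h^2\le c_1|\omega|$ for a sufficiently small constant $c_1>0$, and that
\[
\theta\deq\frac{\beta^2h^3}\gamma\,(1+\ell+\beta h\tau)\le1\,.
\]
Then, for all $\bmu$ and $\bnu$,
\[
\KL(\bmu\hP^{N-1}\hP'\mmid\bnu\bP^N)\lesssim C(T)\,\cW_2^2(\bmu,\bnu)+\theta\,\bigl(d+\Ren_2(\bnu\mmid\bpi)\bigr)\,.
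\]
\end{prop}

\subsection{Iteration complexity}

Both results below use a step size of the form
\begin{align}\label{eq:h}
h=c_2\,\beta^{-1/2}\,\bigl(\Xi\log(e\Xi)\bigr)^{-1/3}\,,
\end{align}
where $\Xi\ge1$ and $c_2>0$ is a sufficiently small constant. They recover Theorem 5.11 and the strongly convex case of Theorem 5.6 in~\cite{ACZ}.

\begin{theorem}[Sublinear dependence on the condition number]\label{thm:ballistic}
Let $V\in C^2$ with $0\preceq\nabla^2V\preceq\beta I$, and let $\pi$ satisfy the Poincar\'e inequality $\operatorname{var}_\pi f\le\alpha^{-1}\,\E_\pi\norm{\nabla f}^2$. Take $\gamma\asymp\sqrt\alpha$ and $\kappa\deq\beta/\alpha$. Suppose that $\chi^2\deq\chi^2(\bmu\mmid\bpi)$ is finite, and set
\[
K\deq d+\log(1+\chi^2)\,,\qquad L\deq\log(e+\chi^2/\eps^2)\,,\qquad\Xi\deq\kappa KL/\eps^2\,,
\]
where $0<\eps^2\le K$. With the step size~\eqref{eq:h}, we have $\KL(\bmu\hP^{N-1}\hP'\mmid\bpi)\le\eps^2$ for a suitable
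\[
N\asymp\frac{\kappa^{5/6}K^{1/3}L^{4/3}}{\eps^{2/3}}\,\log^{1/3}(e\Xi)\,.
\]
\end{theorem}

\begin{theorem}[Dimension dependence $d^{1/3}$]\label{thm:third}
Let Assumption~\ref{as:hessian} hold with $\alpha>0$. Take $\gamma=\sqrt{32\beta}$, $0<\eps^2\le d/\kappa^3$, and $\Xi\deq d/\eps^2$. Let $\mathsf w$ be the $2$-Wasserstein distance from $\bmu$ to $\bpi$ in the norm $(\norm x^2+\gamma^{-2}\norm p^2)^{1/2}$. With the step size~\eqref{eq:h}, we have $\KL(\bmu\hP^{N-1}\hP'\mmid\bpi)\le\eps^2$ whenever
\[
N\gtrsim\frac{\kappa d^{1/3}}{\eps^{2/3}}\,\log^{1/3}(e\Xi)\,\log\Bigl(e+\frac{\alpha\mathsf w^2}{\eps^2}\Bigr)
\]
with a sufficiently large implied constant.
\end{theorem}

\appendix

\section{Proofs for Section~\ref{sec:sampling}}\label{app:sampling}

Throughout this appendix, $s\deq\beta^{1/2}h\le1$.

\subsection{Local errors}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
The computation follows~\cite{SL,ACZ}. Note that $0\le a_t\le t$ and $0\le\dot a_t\le1$. For $t\le h$,
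\[
\norm{X_t^+-x}_{L^2}\le h\,\norm p+h^2\,\norm{\nabla V(x)}+(2\gamma dh^3/3)^{1/2}\le hM\,.
\]
By independence, the same bound holds at the random times $\mathsf r_1$ and $\mathsf r_2$. By~\eqref{eq:duhamel}, the finite quantity $\Delta\deq\sup_{t\le h}\norm{X_t-X_t^+}_{L^2}$ satisfies $\Delta\le\frac12\beta h^2\,(\Delta+hM)$. Hence $\Delta\le\beta h^3M\le hM$.

The momentum error is
\[
\hat P_h-P_h=\int_0^h\dot a_{h-r}\,\bigl\{\nabla V(X_r)-\nabla V(X_{\mathsf r_2}^+)\bigr\}\,\D r\,.
\]
Its $L^2$ norm is at most $\beta h\,(\Delta+2hM)\le3\beta h^2M$. By the choice of density, averaging over $\mathsf r_2$ replaces $X_{\mathsf r_2}^+$ by $X_r^+$ in this integral. So its mean has norm at most $\beta h\Delta\le\beta^2h^4M$. For the position error, use $\mathsf r_1$ and the weight $a_{h-r}\le h$, which gives an extra factor of $h$ in both bounds.

For cross-regularity,~\eqref{eq:triangle} gives
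\[
\KL(\delta_{x,p}\hP'\mmid\delta_{\bar x,\bar p}\bP)\le2\,\KL(\delta_{x,p}\hP'\mmid\delta_{x,p}\bP)+\Ren_2(\delta_{x,p}\bP\mmid\delta_{\bar x,\bar p}\bP)\,.
\]
The process $(X^+,P^+)$ solves~\ref{eq:ULD} with the additional drift $\nabla V(X_t^+)-\nabla V(x)$. By Lemma~\ref{lem:girsanov}, the first term is at most $\beta^2h^3M^2/(2\gamma)$. For the second term, apply Theorem~\ref{thm:harnack} with horizon $h$, for which $\gamma_0\asymp1/h$ and $C(h)\asymp1/(\gamma h^3)$.
\end{proof}

\subsection{Recursive error control}

As in~\cite{AC3,ACZ,Lehec}, we bound moments by the relative entropy that we are estimating. The following change of measure bound is standard in that literature.

\begin{lemma}[Change of measure]\label{lem:moment}
Under Assumption~\ref{as:hessian}, every probability measure $\bmu$ on $\R^{2d}$ satisfies $\E_{\bmu}M^2\lesssim d+\KL(\bmu\mmid\bpi)$.
\end{lemma}

\begin{proof}
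Smoothness gives $\ip{\nabla V(x),v}-V(x)\le\beta\norm v^2/2-V(x-v)$. Exponentiating and integrating in $x$, we get $\E_\pi e^{\ip{\nabla V,v}}\le e^{\beta\norm v^2/2}$. Averaging over $v\sim\mathcal N(0,I/(2\beta))$ yields $\E_\pi e^{\norm{\nabla V}^2/(4\beta)}\le2^{d/2}$. Also $\E_{\bpi}e^{\norm p^2/4}=2^{d/2}$. Now apply the Donsker--Varadhan inequality to $\norm p^2/4+\norm{\nabla V(x)}^2/(4\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:midpoint}]
We use the processes of \S\ref{ssec:target}. Let $K\deq d+\Ren_2(\bnu\mmid\bpi)$. We may assume that $K$ and $\Phi_0$ are finite. By~\eqref{eq:triangle}, \eqref{eq:Phi}, and data processing,
\[
\KL(\law(\psi_t^\aux)\mmid\bpi)\le36\,\Phi_t/\gamma+\Ren_2(\bnu\mmid\bpi)\,.
\]
Since $\sqrt\beta\le\gamma_t$, the estimate~\eqref{eq:norm} gives $|M(\psi_t)-M(\psi_t^\aux)|\lesssim\norm{W_t}$. Lemma~\ref{lem:moment} then yields
\begin{align}\label{eq:moment}
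\E M(\psi_t)^2\lesssim K+\Phi_t/\gamma+\E G_t/\eta_t\,.
\end{align}

By Lemma~\ref{lem:errors} and $\gamma h\lesssim s\le1$, the error term in Lemma~\ref{lem:step} is
\[
O\bigl(\eta_t\,\sigma_t\,\E M(\psi_t)^2\bigr)\,,\qquad\text{where}\qquad\sigma_t\deq s^4+\frac{s^6}{h\lambda_t}\,.
\]
By hypothesis and~\eqref{eq:eta}, $s^3\le c_1h\,|\omega|\le c_1h\lambda_t$, so $\sigma_t\le2c_1h\lambda_t$. For small $c_1$, the negative term in Lemma~\ref{lem:step} therefore absorbs the contribution of $\E G_t/\eta_t$ in~\eqref{eq:moment}. At grid times $t\le T-2h$, this leaves
\[
K+\Phi_{t+h}/\gamma\le\bigl(1+O(\eta_t\sigma_t/\gamma)\bigr)\,(K+\Phi_t/\gamma)\,.
\]
In particular, all of these quantities are finite by induction. By~\eqref{eq:sums}, the numbers $\eta_t\sigma_t/\gamma$ sum to $O(\theta)$. Hence $K+\Phi_{T-h}/\gamma\le e^{O(\theta)}\,(K+\Phi_0/\gamma)$, and since $\theta\le1$,
\[
\Phi_{T-h}/\gamma\lesssim\Phi_0/\gamma+\theta K\,.
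\]
Finally,~\eqref{eq:moment} and $\eta_{T-h}\gtrsim\gamma$ give $b_{N-1}^2\le\theta\,\E M(\psi_{T-h})^2\lesssim\theta K+\Phi_{T-h}/\gamma$. Substitute these two bounds into~\eqref{eq:last} and use~\eqref{eq:Phi}.
\end{proof}

\subsection{Iteration complexity}

The step size~\eqref{eq:h} satisfies $s\le c_2$ and
\begin{align}\label{eq:s}
s^3\log(e/s)\lesssim c_2/\Xi\,.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:ballistic}]
We quote the following continuous-time estimate. If $V\in C^2$ is convex, $\pi$ satisfies the Poincar\'e inequality with constant $1/\alpha$, and $\gamma\asymp\sqrt\alpha$, then for a constant $c>0$ and all $T\ge0$,
\[
\chi^2(\bmu\bP_T\mmid\bpi)\lesssim e^{-c\sqrt\alpha\,T}\,\chi^2(\bmu\mmid\bpi)\,.
\]
This rate is due to~\cite{CLW}. Under exactly these hypotheses, it is the adjoint form of~\cite[Theorem 1 and Corollary 2]{FLL}. We can therefore choose $T=Nh\asymp L/\sqrt\alpha$ so that $\Ren_2(\bmu\bP^N\mmid\bpi)\le\eps^2/2$.

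The Cram\'er--Rao bound $\operatorname{var}_\pi(x_1)\ge1/\beta$ shows that $\kappa\ge1$, so $\gamma\lesssim\sqrt\beta$. We apply Proposition~\ref{prop:midpoint} with $\bnu=\bmu$, using $-\beta$ as the lower Hessian bound. Then $|\omega|\asymp\sqrt\beta$, so the conditions $h\le\gamma^{-1}\wedge\beta^{-1/2}$ and $\beta^{3/2}h^2\le c_1|\omega|$ hold for small $c_2$. Since $\beta^{1/2}T\asymp\kappa^{1/2}L$, the bounds~\eqref{eq:ell} and~\eqref{eq:s} give
\[
\theta\lesssim\kappa^{1/2}s^3\,\bigl(\log(e/s)+\kappa^{1/2}L\bigr)\lesssim\kappa L\,s^3\log(e/s)\lesssim c_2\,\eps^2/K\,.
\]
For small $c_2$, it follows that $\theta\le1$ and $\KL(\bmu\hP^{N-1}\hP'\mmid\bmu\bP^N)\le\eps^2/4$. Now apply~\eqref{eq:triangle}. The number of steps is $N=T/h\asymp\kappa^{1/2}L/s$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
We apply Proposition~\ref{prop:midpoint} with $\bnu=\bpi$. Here $\omega\asymp\beta^{1/2}/\kappa$, and $s\le c_2/\kappa$ because $\Xi\ge\kappa^3$. For small $c_2$, we thus have $\gamma h\le1$ and $\beta^{3/2}h^2\le c_1\omega$. Moreover, $\beta h\tau\lesssim s\kappa\le1$ and $\ell\le\log\frac1{\omega h}\lesssim\log(e/s)$. By~\eqref{eq:s},
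\[
\theta\lesssim s^3\log(e/s)\lesssim c_2\,\eps^2/d\,,
\]
uniformly in $N$. For $T\ge1/\omega$ we have $\rho\lesssim\omega e^{-\omega T}$, and hence $C(T)\lesssim\alpha e^{-\omega T}$. Since $\cW_2(\bmu,\bpi)\le\mathsf w$,
\[
\KL(\bmu\hP^{N-1}\hP'\mmid\bpi)\lesssim\alpha e^{-\omega Nh}\,\mathsf w^2+c_2\,\eps^2\,.
\]
The claim follows because $1/(\omega h)\asymp\kappa/s$.
\end{proof}

\end{document}
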